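# THE LEAST VARIANCE OF RELATIVE FREQUENCIES IN BINARY BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative frequencies in a branching process with many ancestors are asymptotically normal. We ask how small their variance can be. Cells divide in two and choose between two classes by an arbitrary rule that uses only their own line of descent. Suppose first that there is no death and that the life-spans are i.i.d. with a law $G$ that the rule cannot influence. If $G$ is exponential with rate $\lambda$, the least variance of the difference between the class counts at time $t$ is exactly $(e^{\lambda t}-e^{-6\lambda t})/7$. Thus, in the long run, a proportion of one half can be held with one seventh of the binomial variance and no less. An optimal rule has four types and remembers only the parity of the generation. It remains optimal for a class of compound geometric laws. Plain asymmetric division is optimal if $G$ is concentrated on an interval $[a,2a]$, and it is within a factor 4 of the optimum for every $G$. The constant 4 is sharp. Lower bounds are also given for unequal proportions and for processes with death and type-dependent life-spans.

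*AMS subject classifications.* Primary 60J80; secondary 60J85, 60E15, 92D25.

*Key words and phrases.* Multitype branching processes, relative frequencies, variance bounds, asymmetric division.

## 1. Introduction

Let the cells of a branching process be sorted into two classes, $A$ and $B$. For the clone of one ancestor, let $Z(t)$ be the number of cells of class $A$ at time $t$ and $U(t)$ the number of all cells. Put
$$M(t)=\mathbb E U(t),\qquad p(t)=\mathbb EZ(t)/M(t),\qquad q(t)=1-p(t).$$
Let $\Delta(t;N)$ be the relative frequency of $A$ in a culture grown from $N$ independent ancestors. Yakovlev and Yanev [14, Theorem 1] proved that, if second moments are finite, then as $N\to\infty$
$$M(t)\sqrt N\,[\Delta(t;N)-p(t)]\xrightarrow{d}\mathcal N(0,S^2(t)),\qquad S^2(t)=\operatorname{Var}\{Z(t)-p(t)U(t)\}.\tag{1}$$
If every cell chose its class by an independent coin toss, $S^2$ would equal $pqM$. For $0<p(t)<1$ we therefore consider the *dispersion index*
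$$\Phi(t)=\frac{S^2(t)}{p(t)q(t)M(t)}.$$

Result (1) allows the evolution of a clone to be as complicated as one likes. This raises a question that does not seem to have been asked: *can a sufficiently elaborate evolution make the variance in (1) as small as one likes?* A cell might have any number of hidden states, carry a clock, and remember the division times of all its ancestors. Only communication with other cells is excluded.

Earlier work computes limits and variances for given processes. The long-time behavior of frequencies was studied by Jagers [6], and the fluctuations of finite-type Markov processes and urns by Janson [8], among others. Two computations are especially close to our subject. For a Yule tree in which every division yields one cell of each class, Friedman's urn gives the index $1/3$ (Freedman [4]). Janson [9, Theorem 2.7 and Remark 2.8] showed that the number of vertices of even depth in a random binary search tree of size $n$ has asymptotic variance $n/28$. This corresponds to the constant $1/7$ below. Neither result concerns optimality.

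Lower bounds on noise are known in other settings. Aldous and Shepp [1] found the least variable phase-type law with a given number of phases. Yan et al. [15] conjectured a trade-off between Fano factors in reaction networks, and Anderson [2] proved a unit-birth version under regularity conditions. Kok, Tans and van Zon [10] minimized cell number fluctuations within a parametric model of a stem cell niche. We know of no earlier variance bound for type frequencies that is uniform over the hidden mechanism.

We obtain such a bound for binary division, given a stochastic lower bound on the life-spans (Theorem 1). For pure division with a common life-span law, we find the least variance of the difference between the class counts. It is determined exactly for two families of laws, and within a factor 4 for all laws (Theorem 2). For types assigned independently of the life-spans, with convergent generation frequencies, the resulting asymptotic bound on $\Phi$ holds at every proportion (Theorem 3). For exponential life-spans the constant is $1/7$, and a weaker constant holds for all rules and all proportions once $pqM\ge1/2$ (Theorem 4).

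Section 2 gives the motivation and describes the two extremal rules. Section 3 contains the model and the key inequality. The theorems are proved in Section 4 and applied in Section 5. Section 6 discusses the assumptions and the remaining questions.

## 2. Biological background and motivation

Developing populations often produce cell types in reproducible proportions; see, for example, Salvidge et al. [12]. When replicate cultures vary less than binomial sampling predicts, it is tempting to infer that the cells signal to one another. The inference is not valid, because sister cells can be given complementary fates at birth. To detect signalling from frequencies, one must know the best that can be done without it.

The simplest mechanism is the *asymmetric rule*
$$A\to A+B,\qquad B\to A+B.$$
It does not keep the classes exactly balanced, since sisters divide at different times. The second mechanism, which we call the *alternating rule*, has four types:
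$$A_0\to A_1+A_1,\qquad B_0\to A_1+B_1,\qquad A_1\to A_0+B_0,\qquad B_1\to B_0+B_0.$$
The letter is the class and the subscript is the parity of the generation. A division in an even generation adds one cell to class $A$, and a division in an odd generation adds one to class $B$. An imbalance created by a mother is thus offset by whichever daughter divides first.

## 3. Basic notions and preliminary results

Cells are labelled by finite words $x$ in the letters $0,1$. The ancestor is $\varnothing$, the generation of $x$ is its length $|x|$, and its potential daughters are $x0$ and $x1$. We write $y\prec x$ if $y$ is a strict ancestor of $x$. Let $\xi_x$ be i.i.d. uniform variables, the private randomness of the cells. Let $\Theta$ be any random element independent of them, available to the whole clone. Put
$$\mathcal F_x=\sigma(\Theta,\ \xi_y:y\prec x),\qquad \mathcal F_x^+=\sigma(\mathcal F_x,\xi_x).$$
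Thus $\mathcal F_{x0}=\mathcal F_{x1}=\mathcal F_x^+$.

A process is *autonomous* if the life-span $L_x\in(0,\infty]$ of each cell, its fate (division into two cells, or death), and its class at any given time are $\mathcal F_x^+$-measurable. All processes below are autonomous. This includes the multitype Markov, Bellman–Harris and Sevastyanov processes with at most two offspring, if a single offspring is regarded as the same cell with a new type. The class may change during a life, and no restriction is placed on hidden states.

Fix $t\ge0$. Let $b_x=\sum_{y\prec x}L_y$ be the birth time of $x$, with $b_x=\infty$ if an ancestor of $x$ dies. Put
$$\tau_x=t-b_x,\qquad \mathcal E=\{x:L_x\le\tau_x\}.$$
Then $\mathcal E$ is the set of cells whose lives have ended by time $t$, and $x$ is alive at $t$ if $0\le\tau_x<L_x$. Let $\chi_x$ be the indicator that $x$ is of class $A$ at time $t$. Its value matters only if $x$ is then alive.

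Let $G$ be a distribution function on $(0,\infty)$, with Laplace–Stieltjes transform $\widehat G$. We use two conditions on the process.

**(L)** $\Pr\{L_x\le s\mid\mathcal F_x\}\le G(s)$ for all $x$ and $s$.

**(N)** Every cell divides, and $\Pr\{L_x\le s\mid\mathcal F_x\}=G(s)$ for all $x$ and $s$.

Under (N), the life-spans are i.i.d. and independent of $\Theta$. We also use two conditions on $G$.

**(R)** $G$ is concentrated on $[a,2a]$ for some $a>0$.

**(C)** $G=\frac13H+\frac23H*G$ for some distribution function $H$ on $(0,\infty)$.

Condition (C) says that a life-span is a geometric sum, with mean number of terms 3, of i.i.d. variables. It holds whenever $\psi=1/\widehat G-1$ is a Bernstein function, because one can take $\widehat H=1/(1+\psi/3)$. This covers gamma laws with shape at most 1. It also covers all mixtures of exponential laws, since the reciprocal of a nonzero Stieltjes function is a Bernstein function [13, Theorem 7.3].

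Assume (L), and let $\nu_n$ be the number of cells of generation $n$ born by time $t$. For $\theta>0$ we have $\Pr\{b_x\le t\}\le e^{\theta t}\widehat G(\theta)^{|x|}$. Hence
$$\mathbb E\nu_n^2\le 2^n\,\mathbb E\nu_n\le e^{\theta t}(4\widehat G(\theta))^n,\tag{2}$$
which decays geometrically if $\theta$ is large. So second moments are finite, (1) applies, and the sums over cells below converge absolutely.

**Proposition 1.** *Assume (L). There is a process with the same life-spans and fates, and the same law of $(Z(t),U(t))$, in which each $\chi_x$ is $\mathcal F_x$-measurable. It satisfies (L), and it satisfies (N) if the original process does.*

*Proof.* Let $\mathcal H_t$ be generated by $\Theta$, the set $\mathcal E$ and the variables $\xi_x$, $x\in\mathcal E$. It determines which cells are alive at $t$. For a fixed finite set $E$, the event $\{\mathcal E=E\}$ is the intersection of an event in $\sigma(\Theta,\xi_x:x\in E)$ with the events $\{L_x>\tau_x\}$ for the living cells. Each of the latter involves a different $\xi_x$. Given $\mathcal H_t$, the variables $\xi_x$ of the living cells are therefore independent, each conditioned on $L_x>\tau_x$.

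The corresponding $\chi_x$ are then conditionally independent, with means
$$\bar\chi_x=\frac{\Pr\{\chi_x=1,\ L_x>\tau_x\mid\mathcal F_x\}}{\Pr\{L_x>\tau_x\mid\mathcal F_x\}},$$
where $0/0=0$. Adjoin new independent uniform variables $\eta_x$ to $\Theta$, and replace $\chi_x$ by $\mathbf 1\{\eta_x<\bar\chi_x\}$. $\square$

For the rest of this section, each $\chi_x$ is $\mathcal F_x$-measurable. Fix $c\in[0,1]$ and put
$$X=Z(t)-cU(t),\qquad f_x=\chi_x-c,\qquad \delta(c)=\min(c,1-c).$$
For $x\in\mathcal E$, let $g_x=f_{x0}+f_{x1}-f_x$ if $x$ divides, and $g_x=-f_x$ if it dies. Telescoping gives
$$X=f_\varnothing+\sum_{x\in\mathcal E}g_x,\qquad \delta(c)\le|g_x|\le2.\tag{3}$$
The lower bound holds because $g_x$ differs from $c$ or $-c$ by an integer. Define
$$D_x=\sum_{y\in\mathcal E,\ y\succeq x}g_y,\qquad Y_x=\mathbb E\{D_x\mid\mathcal F_x^+\},\qquad W_x=\mathbb E\{D_x\mid\mathcal F_x\}.$$
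Then
$$Y_x=(g_x+W_{x0}+W_{x1})\mathbf 1\{x\in\mathcal E\}.\tag{4}$$
The following decomposition over individuals is of a standard kind; compare Jagers and Nerman [7].

**Proposition 2.** *Under (L), $\sum_x\mathbb EY_x^2<\infty$ and*
$$\operatorname{Var}X=\operatorname{Var}\mathbb E\{X\mid\Theta\}+\sum_x\mathbb E\{Y_x^2-W_x^2\}.\tag{5}$$

*Proof.* We have $\sum_{|x|=n}D_x^2\le4(\sum_{k\ge n}\nu_k)^2$, so summability follows from (2). Let $\mathcal G_n=\sigma(\Theta,\xi_y:|y|<n)$. By (3),
$$\mathbb E\{X\mid\mathcal G_{n+1}\}-\mathbb E\{X\mid\mathcal G_n\}=\sum_{|x|=n}(Y_x-W_x).$$
Given $\mathcal G_n$, the summands are independent and centered. Add the variances of these martingale differences. $\square$

We now apply (5) to the two rules under (N), with $c=1/2$. Write
$$I(t)=2Z(t)-U(t)=2X$$
for the difference between the class counts. Let $V_0(t)$ be its variance under the asymmetric rule started from $A$. Let $V_1(t)$ be its variance under the alternating rule started from $B_0$.

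Under the asymmetric rule, $g_x=-f_x$. Sisters have opposite values of $g$ and the same chance of belonging to $\mathcal E$. Hence $W_{x0}+W_{x1}=0$ and $Y_x=-f_x\mathbf 1\{x\in\mathcal E\}$.

Under the alternating rule, $g_x=(-1)^{|x|}/2$. Put $w(t)=\mathbb E\sum_{x\in\mathcal E}(-1)^{|x|}$, and $w=0$ on the negative axis. This is the unique locally bounded solution of
$$w(\tau)=\int_{[0,\tau]}[1-2w(\tau-s)]\,G(ds).\tag{6}$$
In particular, $w=H/3$ under (C). For the alternating rule,
$$W_x=\tfrac12(-1)^{|x|}w(\tau_x),\qquad Y_x=\tfrac12(-1)^{|x|}[1-2w(\tau_x-L_x)]\mathbf 1\{x\in\mathcal E\}.\tag{7}$$
Thus, for $j=0,1$,
$$V_j(t)=\sum_{n\ge0}2^n\int_{[0,t]}v_j(t-s)\,G^{*n}(ds),\tag{8}$$
where
$$v_0(\tau)=G(\tau)[1-G(\tau)],\qquad v_1(\tau)=\int_{[0,\tau]}[1-2w(\tau-s)]^2G(ds)-w(\tau)^2.$$
For a general process satisfying (L), put
$$K(t)=\mathbb E\sum_{x\in\mathcal E}[1-G(\tau_x)].$$
This does not depend on how classes are assigned. Under (N), $K(t)=V_0(t)$.

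The next proposition is the key step. By (4), the contribution $g_x$ of a division can be offset by the expected contributions of the daughters. We show that this offset costs variance in turn. The method is a weighted Cauchy–Schwarz inequality, as in the Schur test.

**Proposition 3.** *In each of the following cases there are weights $\mu_x\in[0,1]$, not depending on $c$ or on the classes, such that*
$$\operatorname{Var}X\ge\mathbb E\sum_{x\in\mathcal E}\mu_xg_x^2.\tag{9}$$

(a) *Under (L), with $\mathbb E\sum_{x\in\mathcal E}\mu_x\ge K(t)/4$.*

(b) *Under (N) and (R), with $\mathbb E\sum_{x\in\mathcal E}\mu_x=V_0(t)$.*

(c) *Under (N) and (C), with $\mathbb E\sum_{x\in\mathcal E}\mu_x=V_1(t)$.*

*Under (N), $\mu_x$ is a function of the life-spans of $x$ and its ancestors, and the function is the same for all cells of a generation.*

*Proof.* (a) Put
$$\gamma_x=\Pr\{x\in\mathcal E\mid\mathcal F_x\},\qquad h_x=1-G(\tau_x),\qquad Q_x=\mathbb E\{Y_x^2\mid\mathcal F_x\}.$$
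Since $Y_x$ vanishes off $\{x\in\mathcal E\}$, we have $W_x^2\le\gamma_xQ_x$. Also $\gamma_x\le1-h_x$ by (L). So (5) gives
$$\operatorname{Var}X\ge\sum_x\mathbb E\{h_xY_x^2\}=\sum_x\mathbb E\{h_xQ_x\}.\tag{10}$$
Let $z_x=\gamma_{x0}+\gamma_{x1}$. For $x\in\mathcal E$, (4) and the Cauchy–Schwarz inequality yield
$$g_x^2\le(1+z_x)(Y_x^2+Q_{x0}+Q_{x1}).$$
Take $\mu_x=h_x/[2(1+z_x)]$. Since $h_x\le h_{xi}$ for $i=0,1$,
$$\mu_xg_x^2\le\tfrac12(h_xY_x^2+h_{x0}Q_{x0}+h_{x1}Q_{x1}).$$
Summing and using (10) proves (9).

Next, $K(t)=\sum_x\mathbb E\{h_x\gamma_x\}$, so
$$\mathbb E\sum_{x\in\mathcal E}h_xz_x\le\sum_{x\ne\varnothing}\mathbb E\{h_x\gamma_x\}\le K(t).$$
The inequality $1/[2(1+z)]\ge(3-z)/8$ now gives $\mathbb E\sum_{x\in\mathcal E}\mu_x\ge(3K-K)/8=K/4$.

(b) Take $\mu_x=h_x$. If $x\in\mathcal E$ and $h_x>0$, then $\tau_x<2a$ and $L_x\ge a$. Hence $\tau_{xi}<a$, and neither daughter can divide by time $t$. So $Y_x=g_x$, and (10) gives (9). The total expected weight is $K(t)=V_0(t)$.

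(c) Here $w$ is nondecreasing and $0\le w\le1/3$. Write $w_x=w(\tau_x)$. For $x\in\mathcal E$, put
$$w_x'=w(\tau_x-L_x)=w_{x0}=w_{x1},\qquad u_x=1-2w'_x\ge\tfrac13.$$
For the cells born by time $t$, define $\mathcal F_x$-measurable variables $\rho_x$ recursively by
$$\rho_\varnothing=w_\varnothing,\qquad \rho_{x0}=\rho_{x1}=1-w_x'-\rho_x.$$
Put $\rho_x=0$ for the other cells. We claim that
$$w_x\le\rho_x\le1-2w_x.\tag{11}$$
This holds at $\varnothing$. Suppose it holds at $x\in\mathcal E$. Since $w_x'\le w_x$, the point $\rho_x$ lies in $[w_x',1-2w_x']$. The map $\rho\mapsto1-w_x'-\rho$ reflects this interval onto itself, so (11) holds at both daughters.

For $x\in\mathcal E$, take
$$\mu_x=u_x-\rho_x=\rho_{x0}-w_{x0}=\rho_{x1}-w_{x1}.\tag{12}$$
By (11), $0\le\mu_x\le1$. Now put
$$R_x=\mathbb E\{(Y_x^2/u_x)\mathbf 1\{x\in\mathcal E\}\mid\mathcal F_x\}.$$
Equation (6) says that $\mathbb E\{u_x\mathbf 1\{x\in\mathcal E\}\mid\mathcal F_x\}=w_x$. Therefore
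$$W_x^2\le w_xR_x.\tag{13}$$
Since $u_x+w_{x0}+w_{x1}=1$, it follows from (4), (13) and the Cauchy–Schwarz inequality that
$$g_x^2\le Y_x^2/u_x+R_{x0}+R_{x1},\qquad x\in\mathcal E.\tag{14}$$
Multiply the three terms on the right by the three expressions for $\mu_x$ in (12), and sum. Using $\rho_\varnothing=w_\varnothing$, we obtain
$$\begin{aligned}
\mathbb E\sum_{x\in\mathcal E}\mu_xg_x^2
&\le\sum_x\mathbb E\{Y_x^2-\rho_xR_x\}+\sum_{x\neq\varnothing}\mathbb E\{(\rho_x-w_x)R_x\}\\
&=\sum_x\mathbb E\{Y_x^2-w_xR_x\}\\
&\le\sum_x\mathbb E\{Y_x^2-W_x^2\}\le\operatorname{Var}X.
\end{aligned}$$

It remains to find the total weight. For the alternating rule with $c=1/2$, (7) gives $R_x=w_x/4$ and $g_x^2=1/4$. Then (13) and (14) are equalities, and $\mathbb E\{X\mid\Theta\}$ is constant. So (9) is an equality for this rule, and it reads $V_1(t)/4=\frac14\mathbb E\sum_{x\in\mathcal E}\mu_x$. $\square$

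## 4. Lower bounds and optimal rules

The first theorem allows death and type-dependent life-spans.

**Theorem 1.** *For every autonomous process satisfying (L), every $t\ge0$ and every $c\in[0,1]$,*
$$\operatorname{Var}\{Z(t)-cU(t)\}\ge\tfrac14\delta(c)^2K(t).$$
*In particular, $S^2(t)\ge\frac14\delta(p(t))^2K(t)$ whenever $M(t)>0$.*

*Proof.* Combine Proposition 1, Proposition 3(a) and (3). $\square$

Let $V_*(t)$ be the infimum of $\operatorname{Var}I(t)$ over all autonomous processes satisfying (N) with the given $G$. The competing rules may be designed for the particular time $t$. Note that $S^2(t)=\frac14\operatorname{Var}I(t)$ when $p(t)=1/2$.

**Theorem 2.** (i) *For every $G$ and $t$,*
$$\tfrac14V_0(t)\le V_*(t)\le V_0(t).$$
*The constant $1/4$ cannot be increased.*

(ii) *Under (R), $V_*(t)=V_0(t)$ for all $t$. Conversely, if $G$ is continuous and $V_*(t)=V_0(t)$ for all $t$, then (R) holds.*

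(iii) *Under (C), $V_*(t)=V_1(t)$ for all $t$.*

(iv) *Under (R) or (C), every autonomous process satisfying (N) has $S^2(t)\ge\delta(p(t))^2V_*(t)$.*

*Proof.* By Propositions 1 and 3 and by (3),
$$\operatorname{Var}\{Z(t)-cU(t)\}\ge\delta(c)^2V(t),$$
where $V=V_0/4$ in general, $V=V_0$ under (R), and $V=V_1$ under (C). Taking $c=1/2$ gives $V_*\ge V$. The two rules give $V_*\le\min(V_0,V_1)$. This proves the inequalities in (i), the first part of (ii), and (iii). Taking $c=p(t)$ gives (iv).

To see that $1/4$ is sharp, fix $0<\beta<1/2$ and take $t=1$. Let $G$ have mass $\beta$ at $1/n$ and mass $1-\beta$ at $2$. By (6), the numbers $y_j=1-2w(j/n)$, $0\le j\le n$, satisfy $y_0=1$ and $y_j=1-2\beta y_{j-1}$. This recursion stays in $[0,1]$ and converges to $1/(1+2\beta)$. By (8),
$$V_0(1)=\beta(1-\beta)\sum_{k<n}(2\beta)^k,\qquad V_1(1)=\beta(1-\beta)\sum_{k<n}(2\beta)^ky_{n-k-1}^2.$$
Hence $V_1(1)/V_0(1)\to(1+2\beta)^{-2}$ as $n\to\infty$. Now let $\beta\uparrow1/2$.

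For the converse in (ii), let $G$ be continuous and violate (R). Let $a\ge0$ be the left end of its support, so that $G(a)=0$ and $G(2a)<1$. Choose $t>2a$ so close to $2a$ that $G(t-a)<1-G(t)$. Modify the asymmetric rule by giving class $A$ to both daughters of the ancestor.

In (5) only the term of $\varnothing$ changes. Writing $L=L_\varnothing$, we now have $2Y_\varnothing=[1-2G(t-L)]\mathbf 1\{L\le t\}$. Therefore
$$\begin{aligned}
\operatorname{Var}\{2Y_\varnothing\}&\le\mathbb E\{2Y_\varnothing-G(t)\}^2\\
&=\mathbb E\{[1-G(t)-2G(t-L)]^2;\,L\le t\}+G(t)^2[1-G(t)]\\
&<G(t)[1-G(t)].
\end{aligned}$$
The last step holds because $0\le G(t-L)<1-G(t)$ a.s., and $G(t-L)>0$ with positive probability. Hence $V_*(t)<V_0(t)$. $\square$

For unequal proportions, $\delta(p)^2$ is smaller than the binomial factor $pq$. This loss disappears asymptotically when types are assigned independently of the life-spans. Call a process *timing-free* if it satisfies (N) and each cell keeps for life a class $\chi_x$ that is a function of $\Theta$. Its *generation frequencies* are
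$$r_n=2^{-n}\sum_{|x|=n}\Pr\{\chi_x=1\}.$$
Every multitype Bellman–Harris process with binary division, no death and a common life-span law is timing-free: take $\Theta$ to be the tree of types. Its generation frequencies converge if the mean matrix is positively regular, or if the type of the ancestor has a stationary law.

**Theorem 3.** *Consider a timing-free process with $r_n\to p\in(0,1)$. Let $V=V_0/4$ in general, $V=V_0$ under (R), and $V=V_1$ under (C). Then $p(t)\to p$ and*
$$\liminf_{t\to\infty}\,[\Phi(t)-V(t)/M(t)]\ge0.\tag{15}$$
*Under (R) or (C), there is a timing-free process with at most four types and $r_n\equiv1/2$ for which $0\le\Phi(t)-V(t)/M(t)\le1/M(t)$ for all $t$.*

*Proof.* The number $p(t)$ is a weighted average of the $r_n$, in which $r_n$ has weight at most $2^n/M(t)$. Since $M(t)\to\infty$, we get $p(t)\to p$.

Apply Proposition 3 with $c=p(t)$. Here $g_x=k_x-c$, where the integer $k_x=\chi_{x0}+\chi_{x1}-\chi_x$ is independent of the life-spans. Since $k_x^2\ge k_x$,
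$$2^{-n}\sum_{|x|=n}\mathbb E(k_x-c)^2\ge(1-2c)(2r_{n+1}-r_n)+c^2.$$
The right side tends to $p(1-p)$ as $n,t\to\infty$. Fix $0<\varepsilon<p(1-p)$, and choose $n_0,t_0$ so that it exceeds $p(1-p)-\varepsilon$ for $n\ge n_0$ and $t\ge t_0$.

The number $\omega_n=\mathbb E\{\mu_x;x\in\mathcal E\}\in[0,1]$ is the same for all $x$ of generation $n$, and $\sum_n2^n\omega_n\ge V(t)$. By (9) and independence,
$$S^2(t)\ge[p(1-p)-\varepsilon]\,[V(t)-2^{n_0}],\qquad t\ge t_0.$$
Also $V(t)\le\mathbb E|\mathcal E|=M(t)-1$. Divide by $p(t)q(t)M(t)$, let $t\to\infty$, and then let $\varepsilon\to0$. This proves (15).

For the last assertion, take the asymmetric rule under (R) and the alternating rule under (C). Interchange the names of the classes throughout the clone on the toss of a fair coin. This amounts to starting from $A$ or $B$ in the first case, and from $B_0$ or $A_1$ in the second. Then $r_n=p(t)=1/2$ and $M(t)\Phi(t)=V(t)+m(t)^2$, where $m(t)$ is the mean of $I(t)$ under the original rule. This mean is $1-G(t)$ or $w(t)-1$, so $|m(t)|\le1$. $\square$

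**Corollary 1.** *Let $G$ be nonlattice, and define $\alpha$ by $2\widehat G(\alpha)=1$. Put $j=0$ if (R) holds and $j=1$ if (C) holds. Among all timing-free processes whose generation frequencies have a limit in $(0,1)$, the least value of $\liminf_{t\to\infty}\Phi(t)$ is*
$$\kappa_j=2\alpha\int_0^\infty e^{-\alpha s}v_j(s)\,ds.$$

*Proof.* The mean $M(t)$ has the form (8) with $1-G$ in place of $v_j$. Both functions are bounded and right-continuous, so they become directly Riemann integrable after multiplication by $e^{-\alpha s}$. Moreover $\int_0^\infty e^{-\alpha s}[1-G(s)]\,ds=1/(2\alpha)$. The key renewal theorem (see [3], Chapter IV) gives $V_j(t)/M(t)\to\kappa_j$. Apply Theorem 3. $\square$

In the Markov case everything is explicit.

**Theorem 4.** *Let $G$ be exponential with rate $\lambda$, so that $M(t)=e^{\lambda t}$ under (N).*

(i) *For every $t\ge0$,*
$$V_*(t)=V_1(t)=\frac{e^{\lambda t}-e^{-6\lambda t}}7,\qquad V_0(t)=\frac{e^{\lambda t}-e^{-2\lambda t}}3.$$

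(ii) *An autonomous process satisfying (N) has $\liminf_{t\to\infty}\Phi(t)\ge1/7$ if $p(t)\to1/2$. The same holds if it is timing-free and $r_n$ has any limit in $(0,1)$. The constant is attained in both cases.*

(iii) *Every autonomous process satisfying (N) has $\Phi(t)\ge1/(6\pi)$ whenever $p(t)q(t)M(t)\ge1/2$.*

*Proof.* (i) Condition (C) holds with $H$ exponential of rate $3\lambda$, so $V_*=V_1$. Let $J(t)$ be the sum of $(-1)^{|x|}$ over the living cells. The division of $x$ changes $J$ by $-3(-1)^{|x|}$. Hence $J=1-3\sum_{x\in\mathcal E}(-1)^{|x|}$ and $V_1=\frac19\operatorname{Var}J$. The forward equations are
$$(\mathbb EJ)'=-3\lambda\,\mathbb EJ,\qquad(\mathbb EJ^2)'=-6\lambda\,\mathbb EJ^2+9\lambda M.$$
They give $V_1'=-6\lambda V_1+\lambda e^{\lambda t}$ with $V_1(0)=0$. The same computation for $I(t)$ under the asymmetric rule gives $V_0'=-2\lambda V_0+\lambda e^{\lambda t}$ with $V_0(0)=0$. Solving these equations proves (i).

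(ii) This follows from (i), Theorem 2(iv) and Theorem 3.

(iii) Write $p=p(t)$, $q=q(t)$, $\sigma=\sin\pi p$ and $m=3/(2\sigma)$. Since $\pi pq\le\sigma\le1$, we have $1<m\le M(t)$. Choose $s\in[0,t]$ with $e^{\lambda s}=m$, and condition on the $\sigma$-field $\mathcal H_{t-s}$ from the proof of Proposition 1.

The cells alive at time $t-s$ then make independent contributions to $Z(t)-pU(t)$. Each contribution has the form $X'=Z'-pU'$, where $Z'$ is an integer. By lack of memory, $U'$ is geometric on $\{1,2,\dots\}$ with mean $m$. All expectations being conditional, we get
$$|\mathbb Ee^{2\pi iX'}|^2=|\mathbb Ee^{-2\pi ipU'}|^2=\frac1{1+4m(m-1)\sigma^2}=\frac1{1+3(3-2\sigma)}\le\frac14.$$
The inequality $1-\cos2\pi z\le2\pi^2z^2$, applied to $z=X'-\mathbb EX'$, gives
$$\operatorname{Var}X'\ge\frac{1-|\mathbb Ee^{2\pi iX'}|}{2\pi^2}\ge\frac1{4\pi^2}.$$
The mean number of cells at time $t-s$ is $M(t)/m$. Therefore
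$$S^2(t)\ge\frac{M(t)}{4\pi^2m}=\frac{\sigma M(t)}{6\pi^2}\ge\frac{pqM(t)}{6\pi}.\qquad\square$$

## 5. Statistical applications in relation to cell proliferation

Frequencies are used in [14] because absolute counts often cannot be measured. Parametric inference from such data has since been developed, for example by Gunnarsson, Foo and Leder [5]. The bounds above give information on the counts without a model of how the types are determined.

Suppose that $n\ge2$ independent cultures, each with $N$ ancestors, are examined at time $t$. Let $s_n^2$ be the sample variance of their frequencies. Suppose that Section 4 gives $S^2(t)\ge\kappa M(t)$ with $\kappa>0$. By (1), the statistic $(n-1)s_n^2NM(t)^2/S^2(t)$ converges in law, as $N\to\infty$, to the chi-square law with $n-1$ degrees of freedom. If $c_\varepsilon$ is the lower $\varepsilon$-quantile of this law, then
$$NM(t)\ge\frac{\kappa\,c_\varepsilon}{(n-1)s_n^2}\tag{16}$$
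with asymptotic probability at least $1-\varepsilon$. This is a lower confidence bound for the expected number of cells in a culture. If that number is known, a violation of (16) is evidence against autonomy or against the assumptions on division and life-spans.

**Example 1.** Assume (N), exponential life-spans and $p(t)=1/2$. One may take $\kappa=(1-M(t)^{-7})/28$, which is within one percent of $1/28$ after one doubling time. A standard deviation of $0.001$ between cultures then requires an expected count of at least about $35{,}000$ cells per culture. Independent choices of class would require $250{,}000$.

**Example 2.** In the oligodendrocyte model of [14, Example 2], a progenitor completes a cycle with law $G_1$. It then dies, divides or differentiates, with probabilities $p_0,p_1,p_2$. Regard a differentiated cell as the same cell in a new class. Then (L) holds with $G=G_1$. Counting in $K(t)$ only the cells that divide or die as progenitors, Theorem 1 gives
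$$S^2(t)\ge\frac{\delta(p(t))^2(p_0+p_1)}4\sum_{n\ge0}(2p_1)^n\int_{[0,t]}G_1(t-s)[1-G_1(t-s)]\,G_1^{*n}(ds).$$
This holds for any life-span law of the oligodendrocytes and for any autonomously expressed marker used to define the classes.

## 6. Discussion and concluding remarks

The bounds rest on two facts. The numbers of cells change by one at a time, and a cell does not know when its sister will divide. Neither fact can be dispensed with. If a cell could leave three daughters, one of its own class and one more of each class, then $I(t)$ would be constant. If sisters had identical life-spans, the asymmetric rule would give $I(t)=0$ after the first division. The second example contrasts with Harris's conjecture, recalled in [14], that sister correlations increase the variance of cell counts. For frequencies, such correlations can remove the noise.

It also matters that the two classes exhaust the population. Consider the process
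$$T_1\to T_1+T_3,\qquad T_2\to T_2+T_3,\qquad T_3\to T_1+T_2,$$
started from $T_3$. Types $T_1$ and $T_2$ are always equally numerous. So there is no positive lower bound for the variance of a general linear combination of frequencies.

Two questions remain. First, we have not determined whether the constant $1/7$ holds at proportions other than $1/2$ for rules that use the timing of divisions. Theorem 4(iii) gives only $1/(6\pi)$ uniformly in the proportion. Second, when $G$ satisfies neither (R) nor (C), Theorem 2 locates $V_*$ only within a factor 4. It would be useful to find the optimal rule for gamma life-spans with shape greater than 1, which are commonly used to model the cell cycle [11].
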